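\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bB}{\mathbb B^2}
\newcommand{\bS}{\mathbb S^2}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cen}{\operatorname{cen}}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sylvester's problem for many beta-type points in the plane}
\author{Claude}
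\date{Autonomous unpublished manuscript}

\keywords{Sylvester problem, convex position, normal distribution, beta distribution, beta prime distribution, limit shape, symmetry breaking}
\subjclass[2020]{Primary: 60D05, 52A22; Secondary: 60F10, 52A40}

\begin{abstract}
Let $q_n$ be the probability that $n$ i.i.d.\ points in the plane are in convex position. We study $q_n$, and the polygon conditioned on this event, as $n\to\infty$.
\begin{itemize}
\item[(i)] For the normal distribution, the beta distributions with $\beta>0$ and the beta prime distributions with $\beta>3/2$, we prove that $q_n\sim C(L/n^2)^n$ with explicit $C$ and $L$. The polygon converges to a disc and has Gaussian fluctuations.
\item[(ii)] For the beta prime distribution with $\beta=3/2$, the explicit equivalent contains an additional factor $n$, and the polygon converges to a random ellipse.
\item[(iii)] For the beta prime distributions with $1<\beta<3/2$, the limit of $n^2q_n^{1/n}$ is given by a variational problem. Rotational symmetry is broken: every optimal shape is unbounded.
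\end{itemize}
For the beta distributions with $-1<\beta<0$, we show that $q_n^{1/n}$ has order $n^{-2(1+\beta)}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent points in $\R^2$ with a common absolutely continuous law $\mu$. Write $P_n=[X_1,\ldots,X_n]$ for their convex hull and $\cC_n$ for the event that $P_n$ has $n$ vertices. Sylvester's problem asks for
\[
q_n(\mu):=\P[\cC_n].
\]
Most of what is known for general $n$ concerns uniform distributions. Valtr \cite{V1,V2} found closed formulas for parallelograms and triangles, and Marckert \cite{Ma} a recursion for the disc. B\'ar\'any \cite{Ba} determined $\lim n^2q_n^{1/n}$ and the limit shape for every planar convex body. Morin \cite{Mo} obtained an asymptotic equivalent for regular polygons.

Gusakova and Kabluchko \cite{GK} solved the problem for $d+2$ points in $\R^d$ following a beta-type distribution, that is, a normal, beta or beta prime distribution; see also the refinement by Kabluchko and Panzo \cite{KP}. In the plane this is the case $n=4$. Five points have been treated for one beta prime distribution by Geisz, Peterson and Shonkwiler \cite{GPS}. For four and five uniform points on the sphere, see \cite{MM,Ka}.

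Two lines of work on large $n$ are close to ours. Bates and Sen \cite{BS} study convex chains of non-uniform points in a triangle, including the probability that all points form a chain, by means of a variational formula. Hilhorst \cite{Hi} and Hilhorst, Calka and Schehr \cite{HCS} derived non-rigorous expansions for many-sided Poisson--Voronoi cells and for uniform points in a disc. We use their angular coordinates.

\vspace*{2mm}
This paper treats Sylvester's problem for beta-type distributions in the plane as $n\to\infty$. For the normal distribution we prove
\[
q_n\sim 0.0223\ldots\cdot\Big(\frac{2\pi^2\ee}{n^2}\Big)^n,
\]
with the constant in closed form. The same formula, with different constants, holds for the beta distributions with $\beta>0$ and the beta prime distributions with $\beta>3/2$. We know of no earlier asymptotic equivalent for a non-uniform distribution.

The family has a phase transition that is invisible for four points. It occurs at the Cauchy distribution, which is the beta prime distribution with $\beta=3/2$. For lighter tails the conditioned polygon approaches a centred disc. At the transition it approaches a random ellipse, and for heavier tails it becomes unbounded. The reason is that the Cauchy distribution is the central projection of the uniform distribution on a half-sphere. A sharp inequality for spherical convex curves settles this case, and the others follow by comparison with it. One consequence is that the monotonicity in $\beta$ conjectured in \cite{GK} for $d+2$ points does not extend to many points.

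For the beta prime distributions with $\beta<3/2$ and the beta distributions with $\beta<0$, our results concern $q_n^{1/n}$ only. The uniform distribution in the disc is covered to that precision by \cite{Ba} and is not treated here.

Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} the proofs.

\section{Results}\label{sec:results}

\subsection{Notation}
Let $\bB$ be the unit disc, $\bS$ the unit sphere in $\R^3$, and $e_3$ its north pole. The area of a planar set $K$ is $|K|$. Convergence of compact sets refers to the Hausdorff metric, and $a_n\sim b_n$ means $a_n/b_n\to1$. If $P_n$ contains the origin in its interior, $r_n(\theta)$ denotes its radial function.

For $v>-1$ put
\[
m(v)=(1+v)^{-1/v},\qquad \lambda_k(v)=k^4-3k^2+6(1+v)\quad(k\in\mathbb Z),
\]
with $m(0)=1/\ee$. Since $\lambda_k(v)=(k^2-1)(k^2-2)+4+6v$, all $\lambda_k(v)$ are positive exactly when $v>-2/3$. For such $v$ define
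\begin{equation}\label{eq:C}
C(v)=\frac{\sqrt3}{2\cosh(\pi\sqrt{2\tau-3})-2\cos(\pi\sqrt{2\tau+3})},\qquad \tau=\sqrt{6(1+v)},
\end{equation}
where $\cosh(\ii x)=\cos x$. Let $Y_v$ be the continuous centred Gaussian process on the circle with
\[
\E\, Y_v(s)Y_v(t)=\frac32\sum_{k\in\mathbb Z}\frac{\cos k(s-t)}{\lambda_k(v)}.
\]

The map $G(x)=(x,1)/\sqrt{1+\|x\|^2}$ sends the plane onto the open upper half-sphere, and segments to geodesic arcs. The \emph{lift} of a planar set is the closure of its image under $G$. A spherical cap of radius $R_*=\arctan\sqrt2$ is called \emph{optimal}.

\subsection{Sylvester problem for the normal distribution}

\begin{theorem}[Normal distribution]\label{th:normal}
Let $\mu_{\rm Gauss}$ be the standard normal distribution on $\R^2$. As $n\to\infty$,
\[
q_n(\mu_{\rm Gauss})\sim\frac{\sqrt3}{2\cosh\big(\pi\sqrt{2\sqrt6-3}\big)-2\cos\big(\pi\sqrt{2\sqrt6+3}\big)}\Big(\frac{2\pi^2\ee}{n^2}\Big)^n .
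\]
Given $\cC_n$, the polygon $P_n$ converges in probability to $\sqrt2\,\bB$, and $\sqrt n\,(r_n/\sqrt2-1)$ converges weakly to $Y_0$ in the uniform topology.
\end{theorem}

By affine invariance, the formula for $q_n$ holds for every non-singular normal distribution on $\R^2$.

\subsection{Sylvester problem for beta and beta prime distributions}
The planar beta distribution $\mu_\beta$, $\beta>-1$, and the beta prime distribution $\tilde\mu_\beta$, $\beta>1$, have the densities
\[
\frac{\beta+1}{\pi}(1-\|x\|^2)^\beta\,\mathbf 1_{\{\|x\|<1\}}
\qquad\text{and}\qquad
\tilde f_\beta(x)=\frac{\beta-1}{\pi}(1+\|x\|^2)^{-\beta},
\]
respectively.

\begin{theorem}[The circular phase]\label{th:beta}
Assume one of the following:
\begin{itemize}
\item[(a)] $\mu=\mu_\beta$ with $\beta>0$, and $v=1/\beta$, $r_*=(\beta+1)^{-1/2}$;
\item[(b)] $\mu=\tilde\mu_\beta$ with $\beta>3/2$, and $v=-1/\beta$, $r_*=(\beta-1)^{-1/2}$.
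\end{itemize}
Then, as $n\to\infty$,
\[
q_n(\mu)\sim C(v)\Big(\frac{2\pi^2\ee^2\,m(v)}{n^2}\Big)^n .
\]
Given $\cC_n$, the polygon $P_n$ converges in probability to $r_*\bB$, and $\sqrt n\,(r_n/r_*-1)$ converges weakly to $Y_v$ in the uniform topology.
\end{theorem}

The constant $C(v)$ diverges as $v\downarrow-2/3$, which corresponds to the Cauchy distribution. In the next theorem, points of $\bS$ are said to be in convex position if they lie in an open half-sphere and all of them are vertices of their spherical convex hull.

\begin{theorem}[Cauchy distribution and the sphere]\label{th:cauchy}
As $n\to\infty$,
\[
q_n(\tilde\mu_{3/2})\sim\frac{3(\sqrt3-\sqrt2)}{4\pi\,|\sin(\pi\sqrt2)|}\;n\,\Big(\frac{2\pi^2\ee^2}{3\sqrt3\,n^2}\Big)^n .
\]
Given $\cC_n$, the lift of $P_n$ converges in distribution to an optimal cap. The centre of this cap is uniform on the set of points at distance less than $\pi/2-R_*$ from $e_3$. In particular, $P_n$ converges in distribution to a random ellipse.

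The probability that $n$ independent uniform points on $\bS$ are in convex position is asymptotically equivalent to
\[
\frac{3\sqrt3}{2\pi\,|\sin(\pi\sqrt2)|}\;n\,\Big(\frac{\pi^2\ee^2}{3\sqrt3\,n^2}\Big)^n .
\]
\end{theorem}

To describe heavier tails, let
\begin{equation}\label{eq:Lambda}
\Lambda(\beta)=\frac1{8\pi^2}\sup_K\Big(\int_{\partial K}(\tilde f_\beta\,\kappa)^{1/3}\dd s\Big)^3 .
\end{equation}
Here $K$ ranges over the closed convex subsets of $\R^2$ with interior points, bounded or not, and $\kappa$ is the almost everywhere defined curvature of $\partial K$. We shall see that $\Lambda(\beta)=(1-1/\beta)^\beta$ for $\beta\geq3/2$.

\begin{theorem}[Symmetry breaking]\label{th:heavy}
Let $\mu=\tilde\mu_\beta$ with $1<\beta<3/2$.
\begin{itemize}
\item[(a)] The supremum in \eqref{eq:Lambda} is finite and attained, and $n^2q_n(\mu)^{1/n}\to2\pi^2\ee^2\Lambda(\beta)$. Given $\cC_n$, the distance from the lift of $P_n$ to the set of lifted maximizers tends to $0$ in probability.
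\item[(b)] Every maximizer is unbounded. For every $R>0$, the probability $\P[P_n\subset R\bB\mid\cC_n]$ decays exponentially in $n$.
\item[(c)] As $\beta\uparrow3/2$, every limit point of lifted maximizers is an optimal cap tangent to the equator. Such a cap is the lift of a region bounded by a parabola.
\end{itemize}
\end{theorem}

\begin{example}[Two parameters in the circular phase]
The densities proportional to $1-\|x\|^2$ and to $(1+\|x\|^2)^{-2}$ give
\[
q_n(\mu_1)\sim C(1)\Big(\frac{\pi^2\ee^2}{n^2}\Big)^n,\qquad
q_n(\tilde\mu_2)\sim C(-\tfrac12)\Big(\frac{\pi^2\ee^2}{2n^2}\Big)^n .
\]
The limit shapes are the discs of radius $1/\sqrt2$ and $1$. In the first case the conditioned points stay away from the boundary of the support.
\end{example}

\subsection{Further results and conjectures}
If the beta density is unbounded, the power of $n$ changes.

\begin{proposition}\label{pr:negative}
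For $-1<\beta<0$ there are $c_1,c_2>0$, depending on $\beta$, such that for all $n\geq3$,
\[
c_1n^{-2(1+\beta)}\leq q_n(\mu_\beta)^{1/n}\leq c_2n^{-2(1+\beta)} .
\]
\end{proposition}

In the plane, the conjecture of \cite{GK} says that $q_4(\mu_\beta)$ decreases and $q_4(\tilde\mu_\beta)$ increases in $\beta$. We do not address that statement. Since $m$ is increasing, Theorem~\ref{th:beta} gives the same ordering for any two parameters in the circular phase, once $n$ is large. Beyond the Cauchy distribution the ordering fails.

\begin{proposition}\label{pr:monotone}
We have $\Lambda(\beta)>\Lambda(3/2)$ for all $\beta\geq5/4$ with $\beta\neq3/2$, and $\Lambda(\beta)\to\infty$ as $\beta\downarrow1$. For all sufficiently large $n$, the function $\beta\mapsto q_n(\tilde\mu_\beta)$ is not monotone.
\end{proposition}

\begin{conjecture}
For $1<\beta<3/2$, the maximizer in \eqref{eq:Lambda} is unique up to rotations about the origin.
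\end{conjecture}

\section{Proofs}\label{sec:proofs}

We work on the sphere, where the space of shapes is compact. Let $\cK$ be the compact space of sets $K=\mathsf C\cap\bS$, where $\mathsf C\neq\{0\},\R^3$ is a closed convex cone. Let $\cK_+$ consist of those $K$ that lie in the closed upper half-sphere. Call $K$ \emph{proper} if it has interior points and lies in some open half-sphere. The boundary of any other $K\in\cK$ is contained in two great circles.

A \emph{chart} is the central projection of an open half-sphere onto the tangent plane at its pole. Charts preserve convex position, and spherical area has the density $g(x)=(1+\|x\|^2)^{-3/2}$ in every chart. For a density $\rho$ on $\bS$ put
\[
\Omega_\rho(K)=\int_{\partial K}(\rho\,\kappa_g)^{1/3}\dd s,
\]
where $\kappa_g$ is the geodesic curvature. This vanishes unless $K$ is proper. In a chart where $\rho$ corresponds to the Lebesgue density $f$, the integrand equals $(f\kappa)^{1/3}\dd s$. Indeed, for $z(t)=G(x(t))$ we have
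\[
\kappa_g^{1/3}\dd s=\det(z,z',z'')^{1/3}\dd t=\big(g(x)\det(x',x'')\big)^{1/3}\dd t .
\]

The functional $\Omega_1$ is the floating area of Besau and Werner \cite{BW1}, who study isoperimetric inequalities for it in \cite{BW2}. The centre used in the next proof goes back to Gao, Hug and Schneider \cite{GHS}.

\begin{lemma}\label{lm:iso}
Every $K\in\cK$ satisfies $\Omega_1(K)^3\leq16\pi^3/(3\sqrt3)$, with equality exactly for the optimal caps. If $\Omega_1(K_j)$ tends to the maximum, then the distance from $K_j$ to the set of optimal caps tends to $0$.
\end{lemma}

\begin{proof}
Let $K$ be proper. If $\langle z,e\rangle>0$ on $K$, the image of $K$ in the chart with pole $e$ has area $\int_K\langle z,e\rangle^{-3}\dd z$. An unbounded convex set with interior points has infinite area. By Fatou's lemma, the integral therefore tends to infinity at the boundary of the open set of admissible poles, so it has a minimum. At a minimum point,
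\[
\int_K\langle z,e\rangle^{-4}\langle z,w\rangle\dd z=0\qquad\text{for all }w\perp e .
\]
This says that the image of $K$, again denoted by $K$, has its centroid at the origin. The Blaschke--Santal\'o inequality \cite[Section~10.5]{Sch} then gives $|K||K^\circ|\leq\pi^2$, where $K^\circ$ is the polar body.

Let $r$ be the radial function of $K$, and let $h$ be the distance from the origin to the tangent line. Then $h\dd s=r^2\dd\theta$ and $\int\kappa h^{-2}\dd s\leq2|K^\circ|$. By the inequalities of H\"older and Cauchy--Schwarz,
\begin{align*}
\Omega_1(K)^3&\leq\int_{\partial K}\kappa h^{-2}\dd s\,\Big(\int_0^{2\pi}r^2g^{1/2}\dd\theta\Big)^2\\
&\leq4|K^\circ||K|\int_0^{2\pi}r^2g\dd\theta\leq4\pi^2\int_0^{2\pi}\frac{r^2}{(1+r^2)^{3/2}}\dd\theta .
\end{align*}
The last integrand has its unique maximum $2/(3\sqrt3)$ at $r=\sqrt2$, and it tends to $0$ as $r\to0$ or $r\to\infty$. This proves the inequality. Optimal caps attain it, because $\Omega_1^3=8\pi^3\sin^2R\cos R$ for a cap of radius $R$.

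If $\Omega_1(K_j)$ tends to the maximum, the radial functions in the respective charts tend to $\sqrt2$ in measure. By convexity they converge uniformly. This proves the remaining assertions.
\end{proof}

The next lemma determines the exponential order. It follows B\'ar\'any's method \cite{Ba} of cutting the polygon into chains; compare also \cite{BS}. For $\cA\subset\cK$, let $Z_n(\cA)$ be the $\rho^{\otimes n}$-measure of the $n$-tuples in convex position whose hull belongs to $\cA$.

\begin{lemma}\label{lm:ld}
Assume that either
\begin{itemize}
\item[(i)] $\rho\not\equiv0$ is continuous on $\bS$, and $\cK'=\cK$; or
\item[(ii)] $\rho(z)=c\,z_3^{-\gamma}\mathbf 1_{\{z_3>0\}}$ with $c>0$ and $0<\gamma<1$, and $\cK'=\cK_+$.
\end{itemize}
Then $\Omega_\rho$ attains a finite maximum $\Omega_*$ on $\cK'$, and $(n!^2Z_n(\cK'))^{1/n}\to\Omega_*^3/4$. If $\cA\subset\cK'$ is closed and contains no maximizer, then $\limsup\,(n!^2Z_n(\cA))^{1/n}<\Omega_*^3/4$.
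\end{lemma}

\begin{proof}
\emph{Step 1: Lower bound.} Let $K\in\cK'$ be proper. Take a chart in which $K$ is a convex body and $\rho$ corresponds to $f$. Cut $\partial K$ into short arcs, each turning by at most $\pi/4$ between its endpoints. The $j$-th arc lies in the triangle $T_j$ formed by its chord and its one-sided tangents at the endpoints. Put $f_j=\inf_{T_j}f$.

An area-preserving affine map makes a non-degenerate $T_j$ isosceles over the base $[0,1]$, with slopes $\pm4|T_j|$. The arc becomes the graph of a convex function $\psi$. Hence
\[
\int_{\rm arc}\kappa^{1/3}\dd s=\int_0^1(\psi'')^{1/3}\leq2|T_j|^{1/3}.
\]

The probability that $k$ uniform points in a triangle are in convex position together with two given corners is $2^k/(k!(k+1)!)$; see \cite{BRSZ}. Such chains in the triangles $T_j$ combine to a set in convex position. With $b_j=(2f_j|T_j|)^{1/3}$ and $\sum k_j=n$, we obtain
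\[
Z_n(\cK')\geq n!\prod_j\frac{b_j^{3k_j}}{k_j!^3(k_j+1)} .
\]
Choose $(k_j)$ to give the largest term in the multinomial expansion of $(\sum b_j)^n$. The lower limit of $(n!^2Z_n(\cK'))^{1/n}$ is then at least $(\sum b_j)^3$. Now refine the arcs. Since $f$ is lower semicontinuous, Fatou's lemma gives
\begin{equation}\label{eq:lower}
\liminf\,(n!^2Z_n(\cK'))^{1/n}\geq\Omega_\rho(K)^3/4 .
\end{equation}

\emph{Step 2: Costs.} Suppose that the vertices of all polygons in $\cA$ lie in $\bigcup_jD_j$. Suppose also that, for $k\leq n$, the $k$-tuples of vertices of such a polygon that lie in $D_j$ form a set of measure at most $p_j(k)\,b_j^{3k}/k!^2$. Here the $p_j\geq1$ are non-decreasing polynomials, all but finitely many equal to $1$. We call $b_j$ the \emph{cost} of $D_j$. Distributing the vertices among the $D_j$ gives
\begin{equation}\label{eq:costs}
Z_n(\cA)\leq n!\prod_jp_j(n)\sum_{\sum k_j=n}\prod_j\Big(\frac{b_j^{k_j}}{k_j!}\Big)^3\leq\prod_jp_j(n)\cdot\frac{(\sum_jb_j)^{3n}}{n!^2}.
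\end{equation}
We use two kinds of pieces. In both, $M$ bounds the density on the piece.

\emph{Rectangles.} For $k\geq1$, the probability that $k$ uniform points in a rectangle are in convex position is $\binom{2k-2}{k-1}^2/k!^2\leq16^k/k!^2$; see \cite{V1}. So a subset of a rectangle $T$ in a chart has cost $(16M|T|)^{1/3}$, with $p=1$. The $\delta$-neighbourhood of a great circle is covered by four chart rectangles of area $O(\delta)$. Its total cost is therefore $O((M\delta)^{1/3})$.

\emph{Chains.} Consider $k$ points in a bounded part of a chart that lie on the graph of a convex function. Suppose that their abscissae lie in a given interval of length $a$, and the slopes between them in a given interval of length $\sigma$. Order the points from left to right. Use as coordinates the first point, the $k-1$ horizontal increments, and the $k-1$ increasing slopes. The Jacobian is the product of the increments. Thus these $k$-tuples have measure at most
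\[
{\rm const}\cdot M^k\,k!\,\frac{a^{2k-2}}{(2k-2)!}\,\frac{\sigma^{k-1}}{(k-1)!}.
\]
Since $(2k)!\geq4^kk!^2/(2k+1)$, the cost is $(Ma^2\sigma/4)^{1/3}$.

\emph{Step 3: Local upper bound.} Let $\rho$ be bounded and upper semicontinuous, let $K\in\cK$, and let $\eps>0$. We claim that $K$ has a neighbourhood with total cost at most $4^{-1/3}\Omega_\rho(K)+\eps$. The vertices of polygons close to $K$ are close to $\partial K$. If $K$ is not proper, two thin neighbourhoods of great circles therefore suffice.

If $K$ is proper, pass to a chart in which it is a convex body. Cut $\partial K$ at smooth points into finitely many arcs of the following kind: in suitable orthonormal coordinates, the arc is the graph of the lower boundary function $\psi$ of $K$ over a compact interval in the interior of the domain of $\psi$. Subdivide these intervals at points where $\psi$ is differentiable. Let $a_j$ be the lengths of the pieces, $\sigma_j$ the increments of $\psi'$ over them, and $M_j$ the suprema of $f$ on the corresponding arcs.

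As a polygon tends to $K$, its lower boundary function tends to $\psi$ locally uniformly. Its slopes converge at every point where $\psi$ is differentiable. Hence, in a small neighbourhood of $K$, the vertices split into chains with total cost arbitrarily close to
\[
4^{-1/3}\sum_ja_j\,(M_j\sigma_j/a_j)^{1/3}.
\]
As the mesh tends to $0$, the step function with values $\sigma_j/a_j$ converges to $\psi''$ almost everywhere. It is bounded in $L^1$, so its cube root is uniformly integrable. The upper limit of the sum is thus at most $\Omega_\rho(K)$, which proves the claim.

In case (ii), cut the strip $\{0<z_3\leq\delta\}$ into dyadic strips. Their total cost is at most a constant times $\sum_{j\geq0}(2^{-j}\delta)^{(1-\gamma)/3}$, which tends to $0$ with $\delta$. For the other vertices, apply the claim to $\rho\mathbf 1_{\{z_3\geq\delta\}}$. So the claim holds in case (ii) as well, and the total cost is always finite.

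\emph{Step 4: Conclusion.} Cover $\cK'$ by finitely many of these neighbourhoods and apply \eqref{eq:costs}. Together with \eqref{eq:lower}, this shows that $\Omega_*:=\sup_{\cK'}\Omega_\rho$ is finite and that the limit is $\Omega_*^3/4$. If a closed set $\cA$ contains no maximizer, each of its elements has a neighbourhood with total cost below $4^{-1/3}\Omega_*$. Compactness gives the strict inequality. It cannot hold for $\cA=\cK'$, so a maximizer exists.
\end{proof}

We now turn to the sharp asymptotics. After a dilation, the distributions in Theorems~\ref{th:normal}--\ref{th:cauchy} have the densities
\[
f_v(x)=\frac{m(v)}{\pi}\big(1-v(\|x\|^2-1)\big)_+^{1/v},\qquad f_0(x)=\frac1\pi\ee^{-\|x\|^2},
\]
with $v\geq-2/3$. The dilation maps $r_*\bB$, or $\sqrt2\,\bB$ in the normal case, to $\bB$. For these densities we lift by $x\mapsto G(\sqrt2x)$. Then $\bB$ becomes the optimal cap centred at $e_3$, and $f_{-2/3}$ becomes the uniform distribution on the upper half-sphere.

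For a proper set $K$, let $\cen K\in\bS$ be the direction of $\int_Kz\dd z$. For $P_n$ this refers to its lift. Put
\[
F_n=\begin{cases}1,&v>-2/3,\\ \exp\big(-n\dist(\cen P_n,e_3)^2\big),&v=-2/3.\end{cases}
\]
Let $\ell_k=\lambda_k(v)$ for $k\geq1$, except that $\ell_1=4/3$ if $v=-2/3$. Finally, put $L_n=(2\pi^2\ee^2m(v)/n^2)^n$. We call a quantity \emph{negligible} if it is $O(\ee^{-cn}L_n)$ for some $c>0$.

\begin{lemma}\label{lm:sharp}
Let $X_1,\ldots,X_n$ have the density $f_v$, where $v\geq-2/3$. Then
\[
\E[F_n\mathbf 1_{\cC_n}]\sim\frac{L_n}{4\pi^2\sqrt{2(1+v)}}\prod_{k\geq1}\frac{k^4}{\ell_k}.
\]
If $v>-2/3$, then given $\cC_n$, the process $\sqrt n\log r_n$ converges weakly to $Y_v$.
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to a thin annulus.} Let $\cU_\delta$ be the event that $\ee^{-\delta}\bB\subset P_n\subset\ee^\delta\bB$. We show that $\cC_n\setminus\cU_\delta$ makes a negligible contribution for every $\delta>0$.

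For $t\neq0$, the expression $v^{-1}\log(1-vt)$ is a difference quotient of a strictly concave function of $v$. Hence it is strictly decreasing in $v$. For $v>-2/3$ it follows that
\begin{equation}\label{eq:domination}
f_v(x)/m(v)\leq f_{-2/3}(x)/m(-2/3),\quad\text{with equality only for }\|x\|=1 .
\end{equation}
So the lifted density $\rho$ is at most $3^{3/2}m(v)/(2\pi)$, with equality only on the boundary of the optimal cap centred at $e_3$. It is continuous on $\bS$. By Lemma~\ref{lm:iso}, this cap is the unique maximizer of $\Omega_\rho$, and $\Omega_*^3=8\pi^2m(v)$. Lemma~\ref{lm:ld} gives the assertion.

For $v=-2/3$, apply Lemmas~\ref{lm:iso} and~\ref{lm:ld} to $\rho\equiv1/(2\pi)$ on the whole sphere. Polygons that are not close to an optimal cap are negligible. If a polygon is close to an optimal cap but is not in $\cU_\delta$, its centre is bounded away from $e_3$, and $F_n$ is exponentially small.

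\emph{Step 2: Angular coordinates.} The following change of variables is taken from \cite{Hi,HCS}. Consider a convex $n$-gon with the origin in its interior. Label its vertices $\ee^{y_i+\ii\theta_i}$, $i=0,\ldots,n-1$, counterclockwise, and rotate so that $\theta_0=0$. Let $\phi_i$ be the angle of the outer normal of the edge from vertex $i$ to vertex $i+1$. Put $\theta_n=2\pi$, $\phi_n=\phi_0+2\pi$, and
\[
\xi_i=\theta_{i+1}-\theta_i,\qquad \eta_i=\phi_{i+1}-\phi_i .
\]
Let $y(\theta)$ be the logarithm of the radial function, and let $u(\theta)=\theta-\phi_i$ on $[\theta_i,\theta_{i+1})$. Then $|u|<\pi/2$ and $y'=\tan u$, so that
\begin{equation}\label{eq:closure}
\int_0^{2\pi}\tan u\dd\theta=0 .
\end{equation}
Conversely, positive vectors $\xi,\eta$ with sums $2\pi$ determine $u$ up to the constant $\phi_0$. At most one value of $\phi_0$ satisfies \eqref{eq:closure} with $\sup|u|<\pi/2$. If there is one, every choice of $y_0$ gives a convex polygon.

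For fixed $\theta_i$, the increment $y_{i+1}-y_i$ is a function of $\phi_i$ with derivative $-w_i$, where
\[
w_i=\int_{\theta_i}^{\theta_{i+1}}\cos^{-2}u\dd\theta .
\]
The constraint \eqref{eq:closure} gives $\sum w_i\dd\phi_i=0$. Therefore
\[
\dd y_0\cdots\dd y_{n-1}=\frac{\prod_iw_i}{\sum_iw_i}\dd y_0\dd\eta_0\cdots\dd\eta_{n-2}.
\]
Write $\ee^{2y}f_v(\ee^y)=\pi^{-1}m(v)\,\ee^{W(y)}$, where $f_v$ is viewed as a function of the radius. Then
\[
W\leq0,\qquad W(y)=-2(1+v)y^2+O(|y|^3)\quad(y\to0).
\]

From now on, let $\xi/(2\pi)$ and $\eta/(2\pi)$ be independent Dirichlet vectors with parameters $(2,\ldots,2)$ and $(1,\ldots,1)$. The normalizing integrals are
\[
\int\prod_i\xi_i\dd\xi=\frac{(2\pi)^{2n-1}}{(2n-1)!},\qquad\int\dd\eta=\frac{(2\pi)^{n-1}}{(n-1)!}.
\]
The rotation contributes a factor $2\pi$, and the labellings a factor $(n-1)!$. So the part of $\E[F_n\mathbf 1_{\cC_n}]$ on which the origin is inside $P_n$ equals
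\begin{equation}\label{eq:exact}
a_n\,\E\int_\R\Phi_n\dd y_0,\qquad
\Phi_n=F_n\,\frac{2\pi}{\sum_iw_i}\prod_i\frac{w_i}{\xi_i}\,\ee^{W(y_i)} .
\end{equation}
Here $\Phi_n=0$ if \eqref{eq:closure} has no solution, and
\[
a_n=\frac{n}{2\pi^2}\,\frac{(8\pi^2m(v))^n}{(2n)!}\sim\frac{\sqrt n\,L_n}{4\pi^{5/2}}.
\]
The same identity holds with any bounded functional of the polygon inserted, after an independent uniform rotation.

Put $t_i=2\pi i/n$. Let $A$ and $B$ be the piecewise linear functions on $[0,2\pi]$ with
\[
A(t_i)=\theta_i-t_i,\qquad B(t_i)=\phi_i-\phi_0-t_i,
\]
and let $\theta(t)=t+A(t)$. Write $\langle\cdot\rangle$ for the mean over $[0,2\pi]$ and $\|\cdot\|$ for the supremum norm. In \eqref{eq:exact} we replace $y_0$ by its translate $\bar y=\langle y\circ\theta\rangle$. Put
\[
\Delta=\|A\|+\|B\|+1/n,\qquad\Gamma=\Delta+|\bar y| .
\]

The partial sums of $\eta/(2\pi)$ are the order statistics of $n-1$ uniform variables. Those of $\xi/(2\pi)$ are every second order statistic of $2n-1$ uniform variables. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} gives
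\begin{equation}\label{eq:dkw}
\P[\Delta>x]\leq C\ee^{-cnx^2},\qquad x>0 .
\end{equation}
On $\cU_\delta$ we have $\cos u\geq\ee^{-2\delta}$, and hence $\Phi_n\leq\ee^{4\delta n}$ and $|\bar y|\leq\delta$. Given $\eps_0>0$, choose $\delta$ much smaller than $\eps_0^2$. By \eqref{eq:dkw} and Step~1, only $\{\Gamma\leq\eps_0\}$ makes a non-negligible contribution.

\emph{Step 3: Expansion of the weight.} Fix an integer $N\geq2$ and let $n\geq N$. Let $A_N$ and $B_N$ interpolate $A$ and $B$ linearly at the points $t_{\lfloor jn/N\rfloor}$, $0\leq j\leq N$. Put
\[
D=A-B,\qquad D_N=A_N-B_N,
\]
\[
\omega=\|A-A_N\|+\|B-B_N\|+1/n,\qquad\eps=\omega+N\Delta^2 .
\]
Below, $c$, $C$ and the implied constants depend only on $v$, and in particular not on $N$. Assume that $N\Gamma$ is smaller than a suitable constant. Then $\eps=O(\Delta)$.

For $t\in[t_i,t_{i+1})$ we have
\[
u(\theta(t))=D(t)-\phi_0+(t-t_i)+B(t)-B(t_i)=D(t)-\phi_0+O(\eps).
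\]
So $u$ has oscillation $O(\Delta)$. It follows that \eqref{eq:closure} is solvable and that $\|u\|$ and $\phi_0$ are $O(\Delta)$.

Next, $\int_0^tD\dd A=O(\eps)$. Indeed, $D-D_N$ contributes $O(\omega)$, because $A$ has total variation at most $4\pi$. The function $D_N$ contributes $O(N\Delta^2)$, by integration by parts. Consequently,
\[
y(\theta(t))-y(0)=\int_0^t\tan u(\theta(s))\dd\theta(s)=\int_0^t(D(s)-\phi_0)\dd s+O(\eps).
\]
Taking $t=2\pi$ gives $\phi_0=\langle D\rangle+O(\eps)$. Let $U=D-\langle D\rangle$, and let $V$ be the primitive of $U$ with mean zero. Since $y$ has Lipschitz constant $O(\Delta)$, we also have $y=y\circ\theta+O(\Delta^2)$. Thus, uniformly,
\begin{equation}\label{eq:linear}
u\circ\theta=U+O(\eps),\qquad y\circ\theta=\bar y+V+O(\eps),\qquad y=\bar y+V+O(\eps).
\end{equation}

The ratio $w_i/\xi_i$ is the mean of $\cos^{-2}(u\circ\theta)$ over $[t_i,t_{i+1}]$. Hence
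\begin{align*}
\sum_i\log(w_i/\xi_i)&=n\langle U^2\rangle+O(n\Delta\eps),\qquad\sum_iw_i=2\pi+O(\Delta^2),\\
\sum_iW(y_i)&=-2(1+v)\,n\big(\bar y^2+\langle V^2\rangle\big)+O(n\Gamma\eps+n\Gamma^3).
\end{align*}

For $v=-2/3$ we also need $F_n$. The lift of the polygon has spherical radial function
\[
R=\arctan(\sqrt2\,\ee^y)=R_*+\tfrac{\sqrt2}3\,y+O(y^2).
\]
The horizontal part of $\int z\dd z$ over the lift is
\[
\int_0^{2\pi}\ee^{\ii\theta}\int_0^{R(\theta)}\sin^2s\dd s\dd\theta=\sin^2R_*\int_0^{2\pi}(R-R_*)\,\ee^{\ii\theta}\dd\theta+O(\Gamma^2).
\]
The vertical part is $\pi\sin^2R_*+O(\Gamma)$. By \eqref{eq:linear},
\[
\dist(\cen P_n,e_3)^2=\frac29\Big|\frac1\pi\int_0^{2\pi}V(t)\,\ee^{\ii t}\dd t\Big|^2+O(\Gamma\eps+\Gamma^3).
\]

Let $\alpha_k,\alpha_k'$ be the Fourier coefficients of $D$ with respect to $\cos kt$ and $\sin kt$. In both cases the estimates above combine to
\begin{equation}\label{eq:expansion}
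\log\Phi_n=nQ(D)-2(1+v)\,n\bar y^2+O(n\Gamma\omega+nN\Gamma^3),
\end{equation}
where
\[
Q(D)=\sum_{k\geq1}\frac{k^2}{6}\Big(1-\frac{\ell_k}{k^4}\Big)(\alpha_k^2+\alpha_k'^2).
\]
The coefficients of the quadratic form $Q$ are bounded.

\emph{Step 4: Uniform integrability.} Choose $\chi\in(0,1)$ with $\ell_k\geq\chi k^4$ for all $k\geq1$. Put
\[
H=\langle A_N'^2\rangle+\tfrac12\langle B_N'^2\rangle .
\]
By Parseval's identity and the inequality $(a-b)^2\leq3(a^2+b^2/2)$,
\[
Q(D_N)\leq\tfrac13(1-\chi)\langle D_N'^2\rangle\leq(1-\chi)H .
\]
Moreover, $Q(D)=Q(D_N)+O(\Delta\omega)$ and $\Gamma\leq|\bar y|+C\sqrt H+\omega$. Insert these bounds in \eqref{eq:expansion} and apply Young's inequality to $\Gamma\omega$. We find a constant $C_1$, independent of $N$, such that
\begin{equation}\label{eq:bound}
\log\Phi_n\leq-(1+v)\,n\bar y^2+(1-\chi/2)\,nH+C_1n\omega^2\qquad\text{on }\{\Gamma\leq\eps_0\},
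\end{equation}
provided that $N\eps_0$ is small enough.

The functions $A_N$ and $B_N$ are determined by the block sums of $\xi$ and $\eta$. Let $p_j$ be the relative length of block $j$. The normalized block sums $x_j$ are Dirichlet with parameters $2np_j$ for $\xi$, and $np_j$ for $\eta$. On block $j$, the ratio $x_j/p_j$ equals $1+A_N'$, respectively $1+B_N'$. Let $S$ be the event $\|A_N\|+\|B_N\|\leq\eps_0$, which contains $\{\Delta\leq\eps_0\}$. On $S$, these derivatives are $O(N\eps_0)$. By Stirling's formula, the joint density of the $2(N-1)$ free block sums is, on $S$, at most
\begin{align}
&C_N\,n^{N-1}\exp\big(2n\langle\log(1+A_N')\rangle+n\langle\log(1+B_N')\rangle\big)\notag\\
&\qquad\leq C_N\,n^{N-1}\ee^{-(1-CN\eps_0)nH}.\label{eq:density}
\end{align}
For fixed $N$, the form $H$ is positive definite in the variables $x_j-p_j$, uniformly in $n$.

Given the block sums, the partial sums inside each block are again rescaled uniform order statistics. On $S$, every block sum is $O(1/N)$. Applying \eqref{eq:dkw} in each block gives
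\begin{equation}\label{eq:omega}
\P[\omega>x\mid A_N,B_N]\leq CN\ee^{-cNnx^2}\qquad\text{on }S .
\end{equation}

Now choose $p>1$ with $p(1-\chi/2)<1-\chi/4$. Then choose $N$ with $cN>2pC_1$ in \eqref{eq:omega}. Finally, choose $\eps_0$ so small that \eqref{eq:bound} holds and $CN\eps_0<\chi/8$ in \eqref{eq:density}. With $\bar y=s/\sqrt n$, the estimates \eqref{eq:bound}--\eqref{eq:omega} give
\begin{equation}\label{eq:ui}
\sup_{n\geq N}\E\big[\Phi_n^p\,\mathbf 1_{\{\Gamma\leq\eps_0\}}\big]\leq C_N\,\ee^{-p(1+v)s^2},\qquad s\in\R .
\end{equation}

\emph{Step 5: The limit.} By Donsker's theorem for Dirichlet partial sums, $\sqrt nA$ and $\sqrt nB$ converge to independent Brownian bridges on $[0,2\pi]$. Their variance parameters are $\pi$ and $2\pi$. Hence
\[
\sqrt n\,U\ \Rightarrow\ \sum_{k\geq1}\frac{\sqrt3}{k}\,(\zeta_k\cos kt+\zeta_k'\sin kt),
\]
with independent standard normal $\zeta_k,\zeta_k'$.

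Fix $s$ and put $\bar y=s/\sqrt n$. Then $\sqrt n\,\Gamma$ is tight. The estimates \eqref{eq:linear}, \eqref{eq:expansion} and \eqref{eq:omega} are available for every $N$, while $\Phi_n$, $y$ and $V$ do not depend on $N$. Letting first $n$ and then $N$ tend to infinity shows that the error in \eqref{eq:expansion} tends to $0$ in probability. So does $\sqrt n\,\|y-\bar y-V\|$. Therefore
\begin{equation}\label{eq:limit}
\Phi_n\ \Rightarrow\ \exp\Big(-2(1+v)s^2+\frac12\sum_{k\geq1}\Big(1-\frac{\ell_k}{k^4}\Big)(\zeta_k^2+\zeta_k'^2)\Big),
\end{equation}
jointly with
\[
\sqrt n\,y\ \Rightarrow\ s+\sum_{k\geq1}\frac{\sqrt3}{k^2}\,(\zeta_k\sin kt-\zeta_k'\cos kt).
\]
By \eqref{eq:ui}, we may pass to the limit under the expectation and under the integral over $s$. This gives
\[
\sqrt n\,\E\int_\R\Phi_n\mathbf 1_{\{\Gamma\leq\eps_0\}}\dd\bar y\ \longrightarrow\ \sqrt{\frac{\pi}{2(1+v)}}\,\prod_{k\geq1}\frac{k^4}{\ell_k}.
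\]
Together with \eqref{eq:exact}, this proves the first assertion.

The same argument applies with a bounded continuous functional of $\sqrt n\,y$ inserted. Under the weight \eqref{eq:limit}, the variables $s,\zeta_k,\zeta_k'$ are independent and centred normal. The variance of $s$ is $1/(4(1+v))$, and that of $\zeta_k$ and $\zeta_k'$ is $k^4/\ell_k$. For $v>-2/3$, the limit of $\sqrt n\,y$ is therefore $Y_v$. This process is stationary, so the uniform rotation does not change its law.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:normal} and~\ref{th:beta}]
Choose $a,b\in\mathbb C$ with $a^2+b^2=3$ and $ab=\tau$. Then $\lambda_k(v)=(k^2-a^2)(k^2-b^2)$ and $(a\pm b)^2=3\pm2\tau$. Euler's product for the sine gives
\[
\prod_{k\geq1}\frac{k^4}{\lambda_k(v)}=\frac{\pi^2\tau}{\sin\pi a\,\sin\pi b}=\frac{2\pi^2\tau}{\cos\pi(a-b)-\cos\pi(a+b)} .
\]
The constant in Lemma~\ref{lm:sharp} is thus $C(v)$ from \eqref{eq:C}. The statements on $P_n$ follow from the second assertion of that lemma by undoing the dilation.
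\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cauchy}]
Let $v=-2/3$, so that $m(v)=3^{-3/2}$. Let $\mathcal M_n$ be the product measure with density $(2\pi)^{-n}$ on $(\bS)^n$, restricted to tuples in convex position. It is invariant under rotations. So its image under $\cen$ is a multiple $\varrho_n$ of spherical area, and
\[
\int F_n\dd\mathcal M_n=\varrho_n\int_{\bS}\ee^{-n\dist(z,e_3)^2}\dd z\sim\frac{\pi\varrho_n}{n}.
\]
By Step~1 in the proof of Lemma~\ref{lm:sharp}, polygons that leave the upper half-sphere make a negligible contribution to the left-hand side. We may therefore evaluate it by that lemma. Since
\[
\prod_{k\geq1}\frac{k^4}{\ell_k}=\frac34\prod_{k\geq2}\Big(1-\frac1{k^2}\Big)^{-1}\Big(1-\frac2{k^2}\Big)^{-1}=\frac34\cdot\frac{2\sqrt2\,\pi}{|\sin(\pi\sqrt2)|},
\]
we obtain
\[
\varrho_n\sim\frac{3\sqrt3}{8\pi^2|\sin(\pi\sqrt2)|}\;nL_n .
\]
The probability of convex position on the whole sphere is $2^{-n}\cdot4\pi\varrho_n$, as claimed.

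For the Cauchy distribution, $q_n$ is the $\mathcal M_n$-measure of the polygons in the upper half-sphere. Fix $\delta>0$. By Lemmas~\ref{lm:iso} and~\ref{lm:ld}, outside a negligible set, the polygon $P$ is within $\delta$ of the optimal cap centred at $\cen P$. Such a polygon lies in the upper half-sphere if $\dist(\cen P,e_3)<\pi/2-R_*-\delta$. It does not if this distance exceeds $\pi/2-R_*+\delta$. Letting $\delta\to0$ gives
\[
q_n(\tilde\mu_{3/2})\sim2\pi(1-\sin R_*)\,\varrho_n=2\pi\big(1-\sqrt{2/3}\big)\varrho_n .
\]
It also gives the uniform limit law of the centre. Almost surely the limiting cap lies in the open upper half-sphere, so it is the lift of an ellipse.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:heavy}]
Under $G$, the distribution $\tilde\mu_\beta$ has the density $\rho=\frac{\beta-1}{\pi}z_3^{-\gamma}$ on the upper half-sphere, where $\gamma=3-2\beta\in(0,1)$. The integral in \eqref{eq:Lambda} is $\Omega_\rho$ of the lift of $K$. So (a) follows from Lemma~\ref{lm:ld}(ii) and Stirling's formula.

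For (b), suppose that a maximizer $K\in\cK_+$ does not meet the equator. For $e$ near $e_3$, the function
\[
e\mapsto\int_{\partial K}\kappa_g^{1/3}\langle z,e\rangle^{-\gamma/3}\dd s
\]
is, up to a constant factor, the value of $\Omega_\rho$ at a rotated copy of $K$ in $\cK_+$. It therefore has a local maximum at $e_3$. But along a great circle, $\langle z,e\rangle^{-\gamma/3}$ has the form ${\rm const}\cdot\cos(t-t_0)^{-\gamma/3}$, which is strictly convex. This is a contradiction. Hence every maximizer meets the equator, that is, it is unbounded in the plane. The sets contained in the lift of $R\bB$ form a closed family without maximizers, and Lemma~\ref{lm:ld} gives the exponential decay.

For (c), put $J_\gamma(K)=\int_{\partial K}\kappa_g^{1/3}z_3^{-\gamma/3}\dd s$, so that $J_0=\Omega_1$. Let $K_\gamma$ be a maximizer. Comparison with the optimal cap centred at $e_3$, followed by H\"older's inequality, gives for $\gamma<1/2$
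\[
\max\Omega_1\leq J_\gamma(K_\gamma)\leq\Omega_1(K_\gamma)^{1-2\gamma}J_{1/2}(K_\gamma)^{2\gamma}.
\]
By (a), $J_{1/2}$ is bounded on $\cK_+$. Hence $\Omega_1(K_\gamma)\to\max\Omega_1$ as $\gamma\to0$. By Lemma~\ref{lm:iso}, every limit point of $K_\gamma$ is an optimal cap. It belongs to $\cK_+$ and, by (b), meets the equator.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:negative}]
The sides of an inscribed regular $n$-gon cut $n$ segments off $\bB$. Each has area of order $n^{-3}$, and the density on it is at least $cn^{-2\beta}$. Points chosen one from the interior of each segment are in convex position. Thus $q_n\geq n!\,(cn^{-3-2\beta})^n$, which gives the lower bound.

For the upper bound, let $D_j=\{2^{-j-1}<1-\|x\|\leq2^{-j}\}$ for $j\geq0$. On $D_j$ the density is at most $C2^{-j\beta}$. By the rectangle bound in the proof of Lemma~\ref{lm:ld}, the $k$-tuples in $D_j$ in convex position have measure at most $(C2^{-j\beta})^k/k!^2$. For $k\leq n$ their measure is also at most
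\[
\mu_\beta(D_j)^k\leq(Cn^22^{-j(1+\beta)})^k/k!^2 .
\]
With $s_j=n^22^{-j}$, the cost of $D_j$ therefore satisfies
\[
b_j^3\leq Cn^{-2\beta}\min\{s_j^\beta,s_j^{1+\beta}\}.
\]
Since $\beta<0<1+\beta$, summing two geometric series gives $(\sum b_j)^3\leq Cn^{-2\beta}$. Now apply \eqref{eq:costs}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:monotone}]
For $\beta\geq3/2$, Lemma~\ref{lm:iso} and \eqref{eq:domination} give $\Lambda(\beta)=m(-1/\beta)=(1-1/\beta)^\beta$. This is strictly increasing in $\beta$.

For $\beta<3/2$, test \eqref{eq:Lambda} with an optimal cap tangent to the equator. On its boundary, $z_3=\frac{\sqrt2}{3}(1+\cos t)$, so the mean of $\log z_3$ is $-\frac12\log18$. Jensen's inequality gives
\[
\Lambda(\beta)\geq\Lambda(3/2)\cdot(2\beta-2)\,18^{3/2-\beta}.
\]
The last factor is log-concave in $\beta$. It equals $1$ at $\beta=3/2$ and $18^{1/4}/2>1$ at $\beta=5/4$. Hence it exceeds $1$ on $[5/4,3/2)$. By Theorems~\ref{th:beta}, \ref{th:cauchy} and~\ref{th:heavy}, for large $n$ the value $q_n(\tilde\mu_{3/2})$ is smaller than both $q_n(\tilde\mu_{5/4})$ and $q_n(\tilde\mu_2)$.

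Finally, let $K$ be the convex hull of the spiral arc $r=\ee^{k\theta}$, $0\leq\theta\leq\pi$, with $k=1/(\beta-1)$. The arc is part of $\partial K$. On it,
\[
\kappa^{1/3}\dd s=\big((1+k^2)r^2\big)^{1/3}\dd\theta,\qquad
r^2\tilde f_\beta\geq\frac{\beta-1}{\pi}\,2^{-3/2}\ee^{-2\pi}.
\]
Therefore $\Lambda(\beta)\geq c/(\beta-1)$ for $1<\beta<3/2$, with an absolute constant $c>0$.
\end{proof}

\end{document}
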